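\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ej}[teo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\COP}{\mathrm{COP}}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}

\title{Singularity degree and error bounds\\ for multifold conic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how degenerate a multifold conic problem over given cones can be. To every regular cone $K$ we attach an integer $\delta(K)$ that is additive over products and vanishes exactly for polyhedral cones. The largest singularity degree of a system over $K_1\times\dots\times K_r$, $r\ge2$, is at most $1+\sum_j\delta(K_j)$. This bound is attained whenever every nonpolyhedral factor is repeated, and it never exceeds the true value by more than $\max_j\delta(K_j)$. For products of amenable semialgebraic cones from a fixed finite family we determine the worst H\"older exponent of the error bound up to a constant factor. As an application, we show that the singularity degree of copositive and completely positive programs can grow quadratically with the matrix order. Finally, for problems with strong duality we describe the complementarity partitions by two lineality spaces, which answers a question of Ram\'irez and Roshchina and corrects one of their examples.
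\end{abstract}

\section{Introduction}

Degeneracy in linear programming is mild. A solvable linear program has a strictly complementary solution \cite{GT}, a single multiplier certifies all implicit equalities of a linear system, and the distance to the solution set is bounded by a multiple of the residual. All three properties can fail for a multifold conic problem, in which the nonnegative orthant is replaced by a product $K_1\times\dots\times K_r$ of closed convex cones.

The failure of the first property is recorded by the complementarity partitions of Bonnans and Ram\'irez \cite{BR} and of Pe\~na and Roshchina \cite{PR}. Ram\'irez and Roshchina \cite{RR} compared these partitions, found a geometric condition that is necessary for strict complementarity of a block of a homogeneous problem, and asked for a version for optimization problems. The failure of the second property is measured by the \emph{singularity degree}, the least number of facial reduction steps \cite{BW} that restore strict feasibility. It governs the third property as well: Sturm \cite{Sturm} proved that a semidefinite system of singularity degree $d$ has an error bound with H\"older exponent $2^{-d}$. See \cite{Pataki} for recent work on the relations between these notions in the semidefinite case.

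Recall that for general cones the singularity degree is bounded by the length of the longest chain of faces; see, e.g., \cite{LP}. Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} used the multifold structure to improve this to $1+\sum_j\ell_{\rm poly}(K_j)$, where $\ell_{\rm poly}$ is the largest number of nonpolyhedral faces in a chain. They also showed that their bound is essentially attained for products of Lorentz and semidefinite cones. Error bounds for general cones were obtained in \cite{Lourenco,LLP} by composing estimates for the individual steps, and their optimality was established for a single exponential cone or $p$-cone \cite{LLP,LLP2}. We are not aware of matching lower bounds, for either quantity, for products of general cones.

Our goal is to find the actual worst case. Write $\sd(K)$ for the largest singularity degree of a system over $K$. We introduce an integer $\delta(K)\le\ell_{\rm poly}(K)$ and prove, for every regular cone $K$ and every $r\ge2$, that
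\[
\sd(K^r)=1+r\,\delta(K).
\]
For distinct factors we characterize when the corresponding formula holds, and show that it is never off by more than the contribution of one factor. A new invariant is needed here, because there are cones with $\sd(K)\le2$ and $\sd(K\times K)$ arbitrarily large. If $K$ is amenable and semialgebraic, we also show that the worst H\"older exponent over $K^r$ is $(1+o(1))\rho(K)^{-r}$ as $r\to\infty$, where $\rho(K)$ is computed from the individual steps. Thus the composition method of \cite{Lourenco,LLP} is asymptotically optimal for every such cone.

As in the examples of \cite{Sturm,Tuncel,LMT}, our lower bounds use chains in which each constraint becomes effective only after the preceding one. For a general cone such a chain cannot be kept inside one block, and the main point of our constructions is to interleave the steps of different blocks.

We characterize the partitions in Theorem~\ref{thm:partition} of Section~\ref{sec:partitions}. The singularity degree is treated in Section~\ref{sec:sd}, where the main result is Theorem~\ref{thm:main}, and the error bounds in Theorem~\ref{thm:eb} of Section~\ref{sec:eb}. We finish in Section~\ref{sec:lifts} with lifted problems, and with the copositive and completely positive cones in Theorem~\ref{thm:cp}.

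All spaces are finite-dimensional and Euclidean. A cone is \emph{regular} if it is closed, convex and pointed and has a nonempty interior. For a convex cone $F$ we write $F^+$ for the dual cone and $\Lin F=F\cap(-F)$ for the lineality space. The letter $\gamma$ denotes positive constants whose value may change.

\section{Partitions and lineality spaces}\label{sec:partitions}

Let $K_j$, $j\in J=\{1,\dots,r\}$, be regular cones, and let $K$ be their product. Consider the pair
\begin{align}
&\min_x\ c^\top x &&\text{s.t.}\quad s^j:=A^jx-b^j\in K_j\quad\forall j\in J,\tag{P}\\
&\max_y\ b^\top y &&\text{s.t.}\quad A^\top y=c,\quad y^j\in K_j^+\quad\forall j\in J,\tag{D}
\end{align}
where $A$, $b$ and $y$ are obtained by stacking the blocks. In this section we assume \emph{strong duality}: both problems have optimal solutions and a common optimal value $\mu$. The partitions of \cite{BR,PR,RR} are Boolean combinations of the five sets
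\begin{align*}
B&=\{j\,|\,s^j\in\intt K_j\text{ for some optimal }x\},\\
N&=\{j\,|\,y^j\in\intt K_j^+\text{ for some optimal }y\},\\
B^0&=\{j\,|\,y^j=0\text{ for all optimal }y\},\\
N^0&=\{j\,|\,s^j=0\text{ for all optimal }x\},\\
R^0&=\{j\,|\,y^j\in\ri(K_j^+\cap(s^j)^\perp)\text{ for some optimal }x,y\}.
\end{align*}
Strict complementarity fails exactly on $T=J\setminus R^0$.

Put $\hat A=[A,\,-b]$, with blocks $\hat A^j$, and $p=(c,-\mu)$. The dual optimal set is then $\{y\in K^+\,|\,\hat A^\top y=p\}$. Define
\[
\D=\hat A^\top K^++\R p,\qquad E_j=(\hat A^j)^\top K_j^+,
\]
\[
\Phi_j=\{u\in K_j^+\,|\,(\hat A^j)^\top u\in\Lin\D\},\qquad
\Psi_j=\{u\in K_j^+\,|\,(\hat A^j)^\top u\in\Lin\overline{\D}\}.
\]

\begin{teo}\label{thm:partition}
Under strong duality,
\begin{align*}
B&=\{j\,|\,\Psi_j=\{0\}\},& N&=\{j\,|\,\Phi_j=K_j^+\},\\
B^0&=\{j\,|\,\Phi_j=\{0\}\},& N^0&=\{j\,|\,\Psi_j=K_j^+\},
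\end{align*}
and
\begin{equation}\label{eq:R0}
R^0=\{j\,|\,\Phi_j=\Psi_j\}=\{j\,|\,E_j\cap\Lin\D=E_j\cap\Lin\overline{\D}\}.
\end{equation}
\end{teo}

\begin{proof}
Choose $\bar x$ and $\bar y$ in the relative interiors of the optimal sets, and let $\bar s=A\bar x-b$. We first identify $\Psi_j$ and $\Phi_j$.

We have $\D^+=\{(x,\alpha)\,|\,Ax-\alpha b\in K,\ c^\top x=\alpha\mu\}$. Adding a large multiple of $(\bar x,1)$ to an element of $\D^+$ makes $\alpha$ positive, so $\D^+$ has the same span as the set of vectors $(x,1)$ with $x$ optimal. Since $\Lin\overline\D=(\D^+)^\perp$, a vector $u\in K_j^+$ lies in $\Psi_j$ if and only if $u^\top(A^jx-b^j)$ vanishes on the optimal set. This affine function is nonnegative there, and hence
\[
\Psi_j=K_j^+\cap(\bar s^j)^\perp.
\]

Given $u\in K_j^+$, let $\tilde u\in K^+$ have $u$ as its $j$-th block and zeros elsewhere. Then $u\in\Phi_j$ if and only if $\hat A^\top(\tilde u+z)=\tau p$ for some $z\in K^+$ and $\tau\in\R$. Adding a multiple of $\bar y$ to $z$, we may assume that $\tau>0$. The condition now says that $\tau y^j-u\in K_j^+$ for some optimal $y$ and some $\tau>0$. Every optimal $y$ satisfies $M\bar y-y\in K^+$ for large $M$, so we may take $y=\bar y$. Thus $\Phi_j$ is the face of $K_j^+$ that has $\bar y^j$ in its relative interior.

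It follows that every optimal pair satisfies $y^j\in\Phi_j\subseteq\Psi_j\subseteq K_j^+\cap(s^j)^\perp$. Together with the two descriptions above, this gives the first four identities. If $\Phi_j=\Psi_j$, the pair $(\bar x,\bar y)$ shows that $j\in R^0$. Conversely, if $y^j\in\ri(K_j^+\cap(s^j)^\perp)$, then the face $\Phi_j$ contains all of $K_j^+\cap(s^j)^\perp$, so $\Phi_j=\Psi_j$. The second equality in \eqref{eq:R0} holds by definition.
\end{proof}

For $b=0$ and $c=0$ the first four identities are a form of \cite[Theorem~1]{PR}, and the inclusion of $R^0$ in the right-hand side of \eqref{eq:R0} is \cite[Theorem~6]{RR}. An example in \cite{RR} is meant to show that this inclusion can be strict. We next explain why it does not.

\begin{ej}
In \cite[Example~7]{RR} we have $b=0$, $c=0$ and $K=K^+=L_3\times\R_+\times\R^3_+$, where $L_3\subset\R^4$ is the Lorentz cone, and
\[
A^\top(u,w,v)=(u_1+v_1,\ u_2-w+v_2,\ u_0+u_3+v_3).
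\]
It is asserted there that $A^\top K^+$ is closed. However, $u_1$ can be arbitrary when $u_0+u_3$ has a given positive value, and it must vanish when $u_0+u_3=0$. Hence
\[
A^\top K^+=\{x\,|\,x_3>0\}\cup\{x\,|\,x_3=0,\ x_1\ge0\}.
\]
The lineality spaces of this cone and of its closure are $\{0\}\times\R\times\{0\}$ and $\R^2\times\{0\}$. They meet the image $\R^3_+$ of the third block in different sets, in agreement with $3\in T$.
\end{ej}

\section{Singularity degree of multifold feasibility problems}\label{sec:sd}

Let $K$ be a regular cone. A \emph{reducing sequence} for $K$ is a sequence $y_1,\dots,y_k$ such that $y_i\in F_{i-1}^+$ for all $i$, where
\[
F_0=K,\qquad F_i=F_{i-1}\cap y_i^\perp.
\]
These are the elements of the facial reduction cones of \cite{LP}. The passage from $F_{i-1}$ to $F_i$ is called step $i$. We allow \emph{idle} steps, for which $F_i=F_{i-1}$.

Let $L$ be a linear subspace. Every face produced by a reducing sequence in $L^\perp$ contains $L\cap K$, and it is the smallest such face if and only if its relative interior meets $L$. Some reducing sequence in $L^\perp$ reaches this smallest face \cite{BW}. The least length of such a sequence is the singularity degree $\sd(L,K)$, and we put
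\[
\sd(K)=\max_L\,\sd(L,K).
\]
A feasible system $Ax-b\in K$ is covered by taking $L=\operatorname{range}A+\R b$. Note that $\sd(K)$ differs from the maximum singularity degree of \cite{Hu}, which refers to the longest sequence for one system.

\begin{defi}
Step $i<k$ of a reducing sequence is \emph{critical} if
\[
y_{i+1}+My_i\notin F_{i-1}^+\qquad\forall M\in\R.
\]
We denote by $\delta(K)$ the largest number of critical steps in a reducing sequence for $K$, and call the sequences that attain it \emph{extremal}. A \emph{run} is a maximal nonempty set of consecutive critical steps.
\end{defi}

\begin{lema}\label{lem:basic}
Let $y_1,\dots,y_k$ be a reducing sequence, and let $i<k$.

{\rm(i)} Suppose that step $i$ is not critical. For large $M$, replacing $y_i,y_{i+1}$ by the single vector $y_{i+1}+My_i$ gives a reducing sequence that passes directly from $F_{i-1}$ to $F_{i+1}$. If step $i+1$ was critical, so is the merged step.

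{\rm(ii)} If step $i$ is critical, then it is not idle, $F_{i-1}$ is not polyhedral, and $F_{i+1}\ne\{0\}$.
\end{lema}

\begin{proof}
(i) Let $y_{i+1}+M_0y_i\in F_{i-1}^+$ and $M>M_0$. Then $y_{i+1}+My_i$ is nonnegative on $F_{i-1}$ and vanishes exactly where both $y_i$ and $y_{i+1}$ do. It agrees with $y_{i+1}$ on $F_i$, which gives the last claim.

(ii) If the step is idle, then $y_{i+1}\in F_{i-1}^+$. If $F_{i-1}$ has finitely many generators, then $y_{i+1}+My_i$ is nonnegative on each of them for large $M$. If $F_{i+1}=\{0\}$, then $y_i$ is positive on the compact set $\{x\in F_{i-1}\,|\,\|x\|=1,\ y_{i+1}^\top x\le0\}$, and again a large $M$ works. In each case the step is not critical.
\end{proof}

In particular, $\delta(K)\le\ell_{\rm poly}(K)$. The next lemma shows that $\sd(K)$ is determined by a condition on consecutive pairs of vectors.

\begin{lema}\label{lem:chain}
The number $\sd(K)$ is the largest length of a reducing sequence in which the last step is not idle and all other steps are critical.
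\end{lema}

\begin{proof}
By Lemma~\ref{lem:basic}(i), a shortest sequence for a subspace $L$ has these properties. Conversely, let $y_1,\dots,y_k$ have them, so that none of its steps is idle. Put $L=\{y_1,\dots,y_k\}^\perp$; then $L\cap K=F_k$. We claim that
\begin{equation}\label{eq:tri}
y=\textstyle\sum_l\lambda_ly_l\in F_{i-1}^+\quad\Longrightarrow\quad\lambda_l=0\ \text{ for all } l>i.
\end{equation}
This is trivial for $i=k$, and we use downward induction. Since $F_{i-1}^+\subseteq F_i^+$, we have $\lambda_l=0$ for $l>i+1$. On $F_i$ the functional $y$ agrees with $\lambda_{i+1}y_{i+1}$, and step $i+1$ is not idle, so $\lambda_{i+1}\ge0$. On $F_{i-1}$ it agrees with $\lambda_iy_i+\lambda_{i+1}y_{i+1}$, and step $i$ is critical, so $\lambda_{i+1}$ is not positive. This proves \eqref{eq:tri}.

Hence every vector of $L^\perp\cap F_{i-1}^+$ vanishes on $F_i$. By induction, the $i$-th face of any reducing sequence in $L^\perp$ contains $F_i$. It therefore differs from $F_k$ when $i<k$, and $\sd(L,K)=k$.
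\end{proof}

The second part of the next statement is a variant of the classical characterizations of polyhedra in \cite{Klee}; we include a short proof.

\begin{prop}\label{prop:delta}
For regular cones, $\delta(K_1\times K_2)=\delta(K_1)+\delta(K_2)$. Moreover, $\delta(K)=0$ if and only if $K$ is polyhedral.
\end{prop}

\begin{proof}
A reducing sequence for a product consists of reducing sequences of equal length for the factors, and a step is critical if and only if it is critical in at least one factor. This gives $\delta(K_1\times K_2)\le\delta(K_1)+\delta(K_2)$. For equality, perform extremal sequences for the two factors one after the other.

Polyhedral cones have $\delta=0$ by Lemma~\ref{lem:basic}(ii). Suppose that $\delta(K)=0$ and that $K$ is not polyhedral. Then there are distinct unit vectors $z_1,z_2,\dots$ that span extreme rays of $K^+$. Take a limiting direction, project onto its orthogonal complement, and repeat. After passing to a subsequence we obtain
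\[
z_n=\textstyle\sum_{l=1}^k\varepsilon_{l,n}u_l,\qquad\varepsilon_{l,n}>0,\qquad\varepsilon_{l+1,n}/\varepsilon_{l,n}\to0,
\]
with orthonormal $u_1,\dots,u_k$. If $x\in K$ is orthogonal to $u_1,\dots,u_{l-1}$, then $u_l^\top x=\lim_n z_n^\top x/\varepsilon_{l,n}\ge0$. So $u_1,\dots,u_k$ is a reducing sequence.

As $\delta(K)=0$, repeated use of Lemma~\ref{lem:basic}(i) gives linearly independent vectors $v_1=u_1$, $v_{l+1}=u_{l+1}+M_lv_l$ in $K^+$. The coefficient of $v_l$ in $z_n$ is $\varepsilon_{l,n}-M_l\varepsilon_{l+1,n}$ for $l<k$, and $\varepsilon_{k,n}$ for $l=k$. All of them are positive for large $n$. Since $z_n$ is extreme, $k=1$ and $z_n=u_1$, which is a contradiction.
\end{proof}

We now state the main result.

\begin{teo}\label{thm:main}
Let $K_1,\dots,K_r$ be regular cones, $r\ge2$, and let $\delta_j=\delta(K_j)$. Then
\begin{equation}\label{eq:main}
1+\sum_{j}\delta_j-\max_j\delta_j\ \le\ \sd(K_1\times\dots\times K_r)\ \le\ 1+\sum_j\delta_j.
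\end{equation}
The upper bound is attained if and only if the factors have extremal sequences whose numbers of runs $\nu_1,\dots,\nu_r$ satisfy
\begin{equation}\label{eq:runs}
\nu_j\le1+\sum_{l\ne j}\nu_l\qquad\forall j.
\end{equation}
This is the case if every nonpolyhedral factor occurs at least twice, or if there are at least $\max_j\delta_j$ nonpolyhedral factors. In particular, $\sd(K^r)=1+r\delta(K)$ for every regular cone $K$ and every $r\ge2$.
\end{teo}

\begin{proof}
Take a longest sequence for the product as in Lemma~\ref{lem:chain}, of length $k$. Each of its first $k-1$ steps is critical in some factor, so $k-1\le\sum_j\delta_j$. If equality holds, then all components of the sequence are extremal, and each of these steps is critical in exactly one factor. The gap between two consecutive runs of one factor then contains a whole run of another factor, and \eqref{eq:runs} follows.

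For the lower bounds we first put extremal sequences in a normal form. The \emph{segment} of a run $\{i,\dots,i'\}$ is the list $y_i,\dots,y_{i'+1}$. Each segment has at least two vectors, and the segments of different runs do not overlap. Suppose that $y_l$ belongs to no segment, so that neither step $l-1$ nor step $l$ is critical. If $y_l$ is the last vector we delete it, and otherwise we merge it with $y_{l+1}$. No critical step is lost, by Lemma~\ref{lem:basic}(i), and none is gained, by extremality. The number of runs does not change, because step $l-1$, if present, remains noncritical. We may thus assume that the sequence of each factor is the concatenation of its segments.

Assume \eqref{eq:runs}. This is the usual condition under which $\nu_j$ objects of type $j$, for $j=1,\dots,r$, can be arranged in a row with no two neighbours of the same type. Arrange all segments in this way, keeping the segments of each factor in their original order. Let the first segment start at position $1$, and let each subsequent segment start \emph{at the position where the preceding one ends}. If $m$ is the total number of critical steps, the last segment ends at position $m+1$.

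Only neighbouring segments share a position, and they belong to different factors. Filling all unused places with zero vectors, we obtain a reducing sequence for the product in which steps $1,\dots,m$ are critical.

It remains to make the last step non-idle. Choose a factor $K_l$ to which the last segment does not belong (any factor if $m=0$). Its entry at position $m+1$ is zero, and its current face is nonzero by Lemma~\ref{lem:basic}(ii). Replace this entry by a point of $\intt K_l^+$. The last step is now not idle, and the other steps are still critical. Lemma~\ref{lem:chain} gives
\[
\sd(K_1\times\dots\times K_r)\ge m+1=1+\textstyle\sum_j\delta_j.
\]

If \eqref{eq:runs} fails for some $j$, keep only the first $1+\sum_{l\ne j}\nu_l$ segments of that factor. Then \eqref{eq:runs} holds for the remaining segments, and the same construction applies with $m\ge\sum_{l\ne j}\delta_l$. This proves the lower bound in \eqref{eq:main}.

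Finally, if every nonpolyhedral factor is repeated, we obtain \eqref{eq:runs} by using the same sequence for equal factors. The other sufficient condition implies \eqref{eq:runs} because $1\le\nu_j\le\delta_j$ for every nonpolyhedral factor, by Proposition~\ref{prop:delta}.
\end{proof}

\begin{ej}\label{ex:standard}
A nonpolyhedral cone whose proper faces are all polyhedral has $\delta=1$. This covers Lorentz cones of dimension at least three, the exponential cone and every other nonpolyhedral cone of dimension three.

For the semidefinite cone $\Sym^n_+$, $n\ge2$, Lemma~\ref{lem:basic}(ii) gives $\delta\le n-1$. Consider the functionals (cf.\ \cite{Sturm,Tuncel})
\[
X_{11},\quad X_{22}-X_{1n},\quad\dots,\quad X_{n-1,n-1}-X_{n-2,n},\quad -X_{n-1,n}.
\]
At $X=(e_n+te_i)(e_n+te_i)^\top\in F_{i-1}$, $i<n$, the $i$-th of them equals $t^2$ and the next one equals $-t$. So $\delta(\Sym^n_+)=n-1$, with a single run. The upper bound in \eqref{eq:main} is therefore attained for every product of two or more cones that are polyhedral or of the kinds just listed.
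\end{ej}

We next show that the singularity degree over a product cannot be bounded in terms of the singularity degrees over its factors.

\begin{ej}\label{ex:super}
For every $m\ge1$ there is a regular cone $K\subset\R^{2m+1}$ with
\[
\sd(K)\le2,\qquad\sd(K\times K)=2m+1.
\]
Let $u_1,e_1,\dots,u_m,e_m$ be an orthonormal basis of $\R^{2m}$, and let $\Omega_0=\{0\}$. Given $\Omega_{l-1}$, choose $c_{l-1}\in\ri\Omega_{l-1}$ and let $\Omega_l$ be the convex hull of $\Omega_{l-1}$ and the points
\[
p_{l,n}=c_{l-1}+u_l/n+e_l/n^2,\qquad n=1,2,\dots
\]
Then $\Omega_l$ has dimension $2l$, and $\Omega_m$ is the convex hull of the compact set $S$ of all points $c_{l-1}$ and $p_{l,n}$. Let $K$ be the cone over $\Omega_m$. We identify its faces with faces of $\Omega_m$, and linear functionals with affine functions. In the reducing sequence $e_m,-u_m,\dots,e_1,-u_1$ every odd step is critical, so $\delta(K)\ge m$.

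Now let step $i$ of an arbitrary reducing sequence be critical. For every $M$ there is a point of $S\cap F_{i-1}$ at which $y_{i+1}+My_i<0$, and $y_i$ is positive at this point. As $M\to\infty$ we obtain infinitely many points, and we may assume that they are of the form $p_{l,n}$ with a fixed $l$. At their limit $c_{l-1}$ we have $y_i=0$ and $y_{i+1}\le0$. Hence $c_{l-1}\in F_{i+1}$, and so $\Omega_{l-1}\subseteq F_{i+1}$. The face $F_{i-1}$ contains $\Omega_{l-1}$ and at least two points $p_{l,n}$, and these affinely span $\Omega_l$. Thus $\Omega_l\subseteq F_{i-1}$, whereas $\Omega_l\not\subseteq F_i$.

Writing $h(F)$ for the largest $l$ with $\Omega_l\subseteq F$, we have shown that
\[
h(F_{i-1})>h(F_i)=h(F_{i+1})\ge0.
\]
Therefore $\delta(K)=m$, and no two consecutive steps are critical. The claim follows from Lemma~\ref{lem:chain} and Theorem~\ref{thm:main}.
\end{ej}

We close this section by relating the singularity degree to the partition. The first assertion below corresponds to the exposedness criterion of \cite{DPW}; see also \cite{WW}.

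\begin{cor}\label{cor:T}
Assume strong duality for {\rm(P)--(D)}, and let $d$ be the singularity degree of the system $y\in K^+$, $\hat A^\top y=p$ that defines the dual optimal set. Then $d\le1$ if and only if $T=\emptyset$, and in general
\[
d\le2+\textstyle\sum_{j\in T}\delta(K_j^+).
\]
\end{cor}

\begin{proof}
Here $L=\{y\,|\,\hat A^\top y\in\R p\}$ and $L^\perp\cap K=\hat A\D^+$. By the proof of Theorem~\ref{thm:partition}, the smallest face containing $L\cap K^+$ is $\prod_j\Phi_j$, and the smallest face reachable in one step is $\prod_j\Psi_j$, which is exposed by $\bar s$. The first assertion now follows from \eqref{eq:R0}.

Let $d\ge2$. We may replace the first vector of a shortest sequence by $\bar s$, because this can only shrink the faces. Steps $2,\dots,d-1$ of the resulting shortest sequence are critical. They are idle in every factor $j\in R^0$, so each of them is critical in a factor $j\in T$.
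\end{proof}

\section{Error bounds for multifold feasibility problems}\label{sec:eb}

Let $\theta(L,K)$ be the infimum of the numbers $\theta\ge1$ such that, for some $\gamma$,
\[
\dist(x,L\cap K)^\theta\le\gamma\dist(x,L)\qquad\forall x\in K,\ \|x\|\le1.
\]
Put $\theta(K)=\sup_L\theta(L,K)$, so that $1/\theta(K)$ is the worst H\"older exponent over $K$.

A cone $K$ is \emph{amenable} \cite{Lourenco} if for every face $G$ there is $\gamma$ with $\dist(x,G)\le\gamma\dist(x,K)$ for all $x\in\spn G$. All hyperbolicity cones, and in particular all spectrahedral cones, are amenable \cite{LRS}. Projecting onto $\spn G$, we see that an amenable cone satisfies
\begin{equation}\label{eq:amen}
\dist(x,G)\le\gamma\dist(x,\spn G)\qquad\forall x\in K.
\end{equation}
For these cones $\delta$ has a simple geometric meaning. Call step $i$ \emph{sharp} if $\dist(x,F_i)\le\gamma\,y_i^\top x$ on $F_{i-1}$ for some $\gamma$.

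\begin{prop}\label{prop:sharp}
A sharp step is not critical. If $K$ is amenable, then $\delta(K)$ is the largest number of steps in a reducing sequence that are not sharp.
\end{prop}

\begin{proof}
The first claim follows from $y_{i+1}^\top x\ge-\|y_{i+1}\|\dist(x,F_i)$. If $K$ is amenable and step $i$ is not sharp, then by \eqref{eq:amen} there is $z\in F_i^\perp$ for which $z^\top x/y_i^\top x$ is unbounded above on $F_{i-1}\setminus F_i$. Inserting $-z$ after $y_i$ adds an idle step and makes step $i$ critical. This can be done for all such steps at once.
\end{proof}

Now let $K$ be semialgebraic, let $F$ be a face of $K$, let $y\in F^+$, and put $G=F\cap y^\perp$. The \emph{order} $\kappa(F,y)$ of this step is the least $\kappa\ge1$ such that, for some $\gamma$,
\[
\dist(x,\spn G)^\kappa\le\gamma\,y^\top x\qquad\forall x\in F,\ \|x\|\le1.
\]

\begin{lema}\label{lem:order}
The order is well defined, and it takes finitely many values for a given regular semialgebraic cone. If $G\ne F$, there are $z\in G^\perp$ and points $x(\tau)\in F$, defined for small $\tau>0$, such that
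\begin{equation}\label{eq:curve}
\|x(\tau)\|\le1,\qquad z^\top x(\tau)=\tau,\qquad y^\top x(\tau)=O(\tau^{\kappa(F,y)}).
\end{equation}
\end{lema}

\begin{proof}
An idle step has order $1$, so let $G\ne F$. Let $z$ range over those vectors of an orthonormal basis of $G^\perp$, and their negatives, that are positive somewhere on $F$. On $F$ the function $\dist(x,\spn G)$ is comparable to $\max_zz^\top x$. Put
\[
h_z(\tau)=\min\{y^\top x\,|\,x\in F,\ \|x\|\le1,\ z^\top x=\tau\},\qquad\tau>0.
\]
This function is positive, nondecreasing, semialgebraic and $O(\tau)$ near zero. By Puiseux expansion, $h_z(\tau)=(\gamma+o(1))\tau^{\kappa_z}$ with a rational $\kappa_z\ge1$. Hence $\kappa(F,y)=\max_z\kappa_z$, and the minimizers for a maximizing $z$ satisfy \eqref{eq:curve}.

Since $F$ is the intersection of $K$ with a subspace, all functions $h_z$ belong to one semialgebraic family. Their graphs therefore lie on algebraic curves of bounded degree (see \cite{BCR}), and each $\kappa_z$ is a quotient of bounded integers.
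\end{proof}

We let $\rho(K)$ be the largest product of the orders of the steps of a reducing sequence for $K$. It exists because at most $\dim K$ steps are not idle.

\begin{teo}\label{thm:eb}
Let $K=K_1\times\dots\times K_r$ be a product of regular semialgebraic cones.

{\rm(i)} For any $y^j\in K_j^+$ we have $\theta(K)\ge\prod_j\kappa(K_j,y^j)$.

{\rm(ii)} If the factors are amenable, then $\theta(K)\le\prod_j\rho(K_j)$. Equality holds if, in addition, all proper faces of each factor are polyhedral.

{\rm(iii)} If the factors are taken from a fixed finite family of regular amenable semialgebraic cones, then
\[
\theta(K)\ge\gamma\prod_j\rho(K_j),
\]
where $\gamma>0$ depends only on the family. The ratio $\theta(K)/\prod_j\rho(K_j)$ tends to $1$ as the number of copies of each member of the family tends to infinity.
\end{teo}

The inequality in (ii) is the composition argument of \cite{Sturm,Lourenco,LLP}; our contribution is the lower bounds. The difficulty is that the curves \eqref{eq:curve} for two steps in one block may start from different points, so that the earlier curve disturbs the later step. We scale the earlier curve down. This costs little if many steps in other blocks take place in between.

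\begin{lema}\label{lem:cascade}
Let $K$ be a product of regular semialgebraic cones. For each factor choose a reducing sequence, possibly empty, whose steps have orders greater than $1$. Number all these steps $1,\dots,k$, respecting the order within each factor, and let step $i$ have order $\kappa_i$ and belong to factor $j(i)$. Suppose that $\eta_i\in(0,1)$ satisfy $(1-\eta_i)\kappa_i>1$ and
\begin{equation}\label{eq:gap}
\eta_i\prod_{i<l<i'}(1-\eta_l)\kappa_l>1\qquad\text{whenever } i<i' \text{ and } j(i)=j(i').
\end{equation}
Then $\theta(K)\ge\prod_{i=1}^k(1-\eta_i)\kappa_i$.
\end{lema}

\begin{proof}
We may assume that $k\ge1$. Let step $i$ lead from the face $H_i$ of $K_{j(i)}$ to $G_i=H_i\cap y_i^\perp$. Take $z_i$ and $x_i(\tau)$ from Lemma~\ref{lem:order}, and choose $e_i\in H_i$ with $y_i^\top e_i=1$. Define the subspace $L$ by
\begin{equation}\label{eq:L}
y_1^\top x^{j(1)}=0,\qquad y_i^\top x^{j(i)}=z_{i-1}^\top x^{j(i-1)}\quad(2\le i\le k).
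\end{equation}
If $x\in L\cap K$, then $x^{j(i)}\in G_i$ for all $i$, by induction. In particular $z_k^\top x^{j(k)}=0$ on $L\cap K$.

Define exponents by
\[
a_{k+1}=1,\qquad a_i=(1-\eta_i)\kappa_ia_{i+1},\qquad b_i=\eta_ia_{i+1}.
\]
Then $a_i>a_{i+1}>b_i>0$, and \eqref{eq:gap} says that $b_i>a_{i'}$ whenever $i<i'$ and $j(i)=j(i')$. For small $t>0$ put $Z_0=t^{a_1}$, and define successively
\[
w_i=t^{b_i}x_i(t^{a_{i+1}-b_i})+\lambda_ie_i,\qquad Z_i=z_i^\top(s_i+w_i).
\]
Here $s_i$ is the sum of the vectors $w_l$ with $l<i$ and $j(l)=j(i)$, and $\lambda_i$ is chosen so that $y_i^\top(s_i+w_i)=Z_{i-1}$. We claim that, as $t\to0$,
\begin{equation}\label{eq:asym}
\lambda_i=(1+o(1))t^{a_i},\qquad\|w_i\|=O(t^{b_i}),\qquad Z_i=(1+o(1))t^{a_{i+1}}.
\end{equation}
Assume this for all smaller indices. Then $\|s_i\|=o(t^{a_i})$ and $Z_{i-1}=(1+o(1))t^{a_i}$. The value of $y_i$ at the first term of $w_i$ is
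\[
O\big(t^{b_i+\kappa_i(a_{i+1}-b_i)}\big)=O(t^{b_i+a_i})=o(t^{a_i}).
\]
This gives the estimate for $\lambda_i$, and then the one for $w_i$. The value of $z_i$ at the same term is $t^{a_{i+1}}$, so $Z_i=t^{a_{i+1}}+O(t^{a_i})$. This proves \eqref{eq:asym}.

For small $t$ we have $\lambda_i>0$, and hence $w_i\in H_i$. The point $x$ with blocks $x^j=\sum_{j(i)=j}w_i$ lies in $K$ and in the unit ball. If $l>i$ and $j(l)=j(i)$, then $w_l\in G_i$, so both $y_i$ and $z_i$ vanish at $w_l$. Therefore $y_i^\top x^{j(i)}=Z_{i-1}$ and $z_i^\top x^{j(i)}=Z_i$.

Thus $x$ satisfies all equations \eqref{eq:L} except the first, whose residual is $t^{a_1}$. We conclude that $\dist(x,L)=O(t^{a_1})$, whereas $\dist(x,L\cap K)\ge Z_k/\|z_k\|\ge\gamma t$. Hence $\theta(L,K)\ge a_1$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
(i) Apply Lemma~\ref{lem:cascade} with the single step $y^j$ in each factor where its order exceeds $1$. Condition \eqref{eq:gap} is void, and we let $\eta_i\to0$.

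(ii) Given $L$, take a reducing sequence $y_1,\dots,y_k$ in $L^\perp$ with $L\cap\ri F_k\ne\emptyset$. Let $\kappa_i$ be the largest order of step $i$ over the factors, so that $\prod_i\kappa_i\le\prod_j\rho(K_j)$. Applying \eqref{eq:amen} in each factor, we get $\dist(x',F_i)\le\gamma(y_i^\top x')^{1/\kappa_i}$ for all $x'\in F_{i-1}$ in the unit ball.

Let $x\in K$ with $\|x\|\le1$, and put $\varepsilon=\dist(x,L)$ and $d_i=\varepsilon+\dist(x,F_i)$. The projection $x'$ of $x$ onto $F_{i-1}$ satisfies $\|x'\|\le1$ and $y_i^\top x'\le\gamma d_{i-1}$. Hence $d_i\le\gamma d_{i-1}^{1/\kappa_i}$, and $d_0=\varepsilon$. Since the subspace $L$ meets $\ri F_k$, we have $\dist(x,L\cap F_k)\le\gamma d_k$ on the unit ball by bounded linear regularity \cite{BBL}. This proves the inequality.

Steps from polyhedral faces have order $1$, as one checks on the generators. So if all proper faces of $K_j$ are polyhedral, then $\rho(K_j)$ is the order of a single step from $K_j$, and (i) gives equality.

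(iii) For each member $K'$ of the family with $\rho(K')>1$, take a shortest sequence that attains $\rho(K')$. All of its steps have order greater than $1$. Indeed, a step of order $1$ is sharp by \eqref{eq:amen}. It can be deleted if it is the last one, and otherwise it can be merged with the next step by Proposition~\ref{prop:sharp} and Lemma~\ref{lem:basic}(i). The merged step has at least the order of that next step, because the two vectors agree on the intermediate face and lead to the same face.

Let this sequence have $m$ steps, the least order being $\kappa>1$, and let $K'$ occur $n$ times in the product. List the first steps of all $n$ copies, then the second steps of the copies in the same order, and so on. Take $\eta_i=n^{-2}$ for these steps. Two steps in one copy are separated by at least $n-1$ other steps of this list. The hypotheses of Lemma~\ref{lem:cascade} therefore hold for the list as soon as
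\[
n^{-2}\big((1-n^{-2})\kappa\big)^{n-1}>1.
\]
This is true for all $n\ge n_0$, where $n_0\ge2$ depends only on the family.

Concatenate the lists of all members with $n\ge n_0$, and use empty sequences for the remaining factors. In the bound of Lemma~\ref{lem:cascade} a listed member contributes $(1-n^{-2})^{mn}\rho(K')^n$, and the positive factor $(1-n^{-2})^{mn}$ tends to $1$. Omitting a member loses a factor of at most $\rho(K')^{n_0}$. Both claims follow.
\end{proof}

\section{Lifted problems}\label{sec:lifts}

We now compare equivalent formulations of a problem. A regular cone $K$ has a \emph{lift} over a regular cone $\K$ if $K=\pi(\K\cap V)$ for a subspace $V$ and a linear map $\pi$ defined on $V$; see \cite{GPT}. The transformations studied in \cite[Section~4]{RR} correspond to injective $\pi$. We call the lift \emph{bounded} if every $x\in K$ has a preimage in $\K\cap V$ of norm at most $\gamma\|x\|$.

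\begin{prop}\label{prop:lift}
If $K$ has a lift over $\K$, then $\sd(K)\le\sd(\K)$ and $\delta(K)\le\delta(\K)$. If the lift is bounded, then also $\theta(K)\le\theta(\K)$.
\end{prop}

\begin{proof}
Given $L$, let $L'=\{x'\in V\,|\,\pi x'\in L\}$. Take a shortest sequence $y_1',\dots,y_k'$ for $(L',\K)$, with faces $F_i'$. Since $y_i'$ vanishes on $L'$, its restriction to $V$ has the form $y_i^\top\pi$ with $y_i\in L^\perp$. By induction, $y_1,\dots,y_k$ is a reducing sequence for $K$ with faces $F_i=\pi(F_i'\cap V)$. A point of $L'\cap\ri F_k'$ lies in $\ri(F_k'\cap V)$, so its image lies in $L\cap\ri F_k$. Hence $\sd(L,K)\le k$.

Applying this to the lift of $K\times K$ over $\K\times\K$, we obtain $1+2\delta(K)\le1+2\delta(\K)$ from Theorem~\ref{thm:main}.

Finally, let $x'\in\K\cap V$ be a preimage of $x$ with $\|x'\|\le\gamma\|x\|$. Then $\dist(x',L')\le\gamma\dist(x,L)$ and $\dist(x,L\cap K)\le\gamma\dist(x',L'\cap\K)$, which gives $\theta(L,K)\le\theta(L',\K)$.
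\end{proof}

Thus $\delta$ bounds the nonlinear part of any reformulation from below. For instance, if $K$ has a lift over $\Sym^{n_1}_+\times\dots\times\Sym^{n_k}_+\times\R^q_+$, then $\sum_i(n_i-1)\ge\delta(K)$, however large $q$ is.

We end this section with an application to two cones that are not given as products. Let $\CP^n$ be the cone generated by the matrices $xx^\top$ with $x\in\R^n_+$, and let $\COP^n$ be its dual, the cone of quadratic forms that are nonnegative on $\R^n_+$. The singularity degree over the doubly nonnegative relaxation of $\CP^n$ is at most $n$ \cite{LMT}. For $\CP^n$ and $\COP^n$ themselves, Nishijima \cite{Nishijima} showed that the upper bounds given by chains of faces are quadratic in $n$. We show that quadratic growth does occur, by finding a product of quadratically many cones in each of them. The use of complementarity constraints to select a face of $\CP^n$ is familiar from \cite{Burer}.

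\begin{teo}\label{thm:cp}
Let $n\ge8$, and let $\K$ be $\CP^n$ or $\COP^n$. Then
\[
1+\lfloor n/4\rfloor^2\le\sd(\K)\le\frac{n(n+1)}2,\qquad\theta(\K)\ge2^{\lfloor n/4\rfloor^2}.
\]
\end{teo}

\begin{proof}
The upper bound is the dimension of $\K$. Put $m=\lfloor n/4\rfloor$. The cones of order $4m$ are sections of those of order $n$, so by Proposition~\ref{prop:lift} we may assume that $n=4m$. We construct bounded lifts of $(\CP^2)^{m^2}$ over $\CP^n$ and of $(\COP^2)^{m^2}$ over $\COP^n$.

Write $x\in\R^n_+$ as $(v_1,\dots,v_m,w_1,\dots,w_m)$ with $v_i,w_j\in\R^2_+$. Let $v=\sum_iv_i$ and $w=\sum_jw_j$, and let $|\cdot|$ be the $\ell_1$ norm, which is linear on the orthant. Consider the copositive form
\[
Q(x)=\|v-w\|^2+\sum_{i\ne i'}|v_i||v_{i'}|+\sum_{j\ne j'}|w_j||w_{j'}|,
\]
where the sums are over ordered pairs. Its zeros in $\R^n_+$ are the points with $v_i=w_j=u\in\R^2_+$ for one pair $(i,j)$ and all other blocks zero.

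The face $\CP^n\cap Q^\perp$ is generated by the matrices $xx^\top$ for these zeros. Map a matrix to the symmetric parts of its $m^2$ blocks in the positions $(v_i,w_j)$. Such a generator is sent to $uu^\top$ in position $(i,j)$ and to zero elsewhere. So the image of the face is $(\CP^2)^{m^2}$. The lift is bounded, because the trace of a matrix in the face is twice the total trace of its image.

For the copositive cone, let $V$ be the space of forms
\[
\textstyle\sum_{i,j}v_i^\top P_{ij}w_j+MQ(x),\qquad P_{ij}\in\Sym^2,\ M\in\R,
\]
and let $\pi$ send such a form to $(P_{ij})$. If the form is copositive, then evaluation at the zeros of $Q$ shows that each $P_{ij}$ is copositive. Conversely, let all $P_{ij}$ be copositive with entries in $[-1,1]$. We show that the form with $M=5$ is copositive.

Given $x\in\R^n_+$, choose $i$ and $j$ that maximize $|v_i|$ and $|w_j|$. Put $\sigma=|v|-|v_i|$, $\tau=|w|-|w_j|$ and $d=|v-w|$. The first sum in $Q$ equals $|v|^2-\sum_{i'}|v_{i'}|^2\ge\sigma|v|$, and the second one is estimated in the same way. Hence
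\[
Q(x)\ge\tfrac12d^2+\sigma|v|+\tau|w|.
\]
Moreover,
\[
4v^\top P_{ij}w=(v+w)^\top P_{ij}(v+w)-(v-w)^\top P_{ij}(v-w)\ge-d^2.
\]
We also have $\sigma|w|\le\sigma|v|+\sigma d\le\frac32\sigma|v|+\frac12d^2$, and symmetrically $\tau|v|\le\frac32\tau|w|+\frac12d^2$. Therefore
\begin{align*}
\sum_{i',j'}v_{i'}^\top P_{i'j'}w_{j'}
&\ge v^\top P_{ij}w-2\big(|v||w|-|v_i||w_j|\big)\ge-\tfrac14d^2-2\big(\sigma|w|+\tau|v|\big)\\
&\ge-\tfrac94d^2-3\sigma|v|-3\tau|w|\ge-5Q(x).
\end{align*}
By homogeneity this gives the second bounded lift.

The cones $\CP^2$ and $\COP^2$ are three-dimensional and not polyhedral, so they have $\delta=1$. Theorem~\ref{thm:main} and Proposition~\ref{prop:lift} yield $\sd(\K)\ge1+m^2$.

Each of these two cones also has a step of order at least $2$. For $\CP^2$ take the functional $X_{11}$ and the points $uu^\top$ with $u=(t,1)$. For $\COP^2$ take the functional $X_{11}+2X_{12}+X_{22}$ and $u=(1+t,-1)$. In both cases the functional exposes a ray and equals $t^2$ at $uu^\top$, while the distance from $uu^\top$ to the span of that ray is of order $t$. Theorem~\ref{thm:eb}(i) and Proposition~\ref{prop:lift} yield $\theta(\K)\ge2^{m^2}$.
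\end{proof}

\section{Conclusions}

Our results show that the worst singularity degree over a product of regular cones is governed by one additive invariant of the factors. The formula is exact when the nonpolyhedral factors are repeated, and for all products of two or more of the cones in Example~\ref{ex:standard}. When \eqref{eq:runs} cannot be met, the upper bound in \eqref{eq:main} is not attained, and we do not have a closed formula. The cone in Example~\ref{ex:super} is not semialgebraic, and we do not know whether $\delta(K)$ is bounded by a function of $\sd(K)$ for spectrahedral cones.

For amenable semialgebraic cones, composing the estimates for individual steps gives asymptotically the right worst-case exponent over products with many copies of each factor. Our upper bound uses amenability, and it would be useful to find the growth rate of $\theta(K^r)$ without this assumption.

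Finally, the largest singularity degree of copositive and of completely positive programs lies between $(\frac1{16}-o(1))n^2$ and $(\frac12+o(1))n^2$. We leave open the determination of the correct constants.

\begin{thebibliography}{99}

\bibitem{BBL} H.~H. Bauschke, J.~M. Borwein and W.~Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, \emph{Math. Program.} 86 (1999).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BR} J.~F. Bonnans and H.~Ram\'irez C., Perturbation analysis of second-order cone programming problems, \emph{Math. Program.} 104 (2005).

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.} 83 (1981).

\bibitem{Burer} S.~Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, \emph{Math. Program.} 120 (2009).

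\bibitem{DPW} D.~Drusvyatskiy, G.~Pataki and H.~Wolkowicz, Coordinate shadows of semidefinite and Euclidean distance matrices, \emph{SIAM J. Optim.} 25 (2015).

\bibitem{GT} A.~J. Goldman and A.~W. Tucker, Theory of linear programming, in \emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013).

\bibitem{Hu} H.~Hu, The maximum singularity degree for linear and semidefinite programming, arXiv:2402.11795.

\bibitem{Klee} V.~Klee, Some characterizations of convex polyhedra, \emph{Acta Math.} 102 (1959).

\bibitem{LLP} S.~B. Lindstrom, B.~F. Louren\c{c}o and T.~K. Pong, Error bounds, facial residual functions and applications to the exponential cone, \emph{Math. Program.} 200 (2023).

\bibitem{LLP2} S.~B. Lindstrom, B.~F. Louren\c{c}o and T.~K. Pong, Optimal error bounds in the absence of constraint qualifications with applications to $p$-cones and beyond, \emph{Math. Oper. Res.} 50 (2025).

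\bibitem{LP} M.~Liu and G.~Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, \emph{Math. Program.} 167 (2018).

\bibitem{Lourenco} B.~F. Louren\c{c}o, Amenable cones: error bounds without constraint qualifications, \emph{Math. Program.} 186 (2021).

\bibitem{LMT} B.~F. Louren\c{c}o, M.~Muramatsu and T.~Tsuchiya, Facial reduction and partial polyhedrality, \emph{SIAM J. Optim.} 28 (2018).

\bibitem{LRS} B.~F. Louren\c{c}o, V.~Roshchina and J.~Saunderson, Hyperbolicity cones are amenable, \emph{Math. Program.} 204 (2024).

\bibitem{Nishijima} M.~Nishijima, On the longest chain of faces of the completely positive and copositive cones, \emph{Linear Algebra Appl.} 698 (2024).

\bibitem{Pataki} G.~Pataki, Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors, arXiv:2607.12942.

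\bibitem{PR} J.~Pe\~na and V.~Roshchina, A complementarity partition theorem for multifold conic systems, \emph{Math. Program.} 142 (2013).

\bibitem{RR} H.~Ram\'irez C. and V.~Roshchina, Refining the partition for multifold conic optimization problems, arXiv:1804.00386.

\bibitem{Sturm} J.~F. Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.} 10 (2000).

\bibitem{Tuncel} L.~Tun\c{c}el, \emph{Polyhedral and Semidefinite Programming Methods in Combinatorial Optimization}, American Mathematical Society, 2010.

\bibitem{WW} F.~Wang and H.~Wolkowicz, Singularity degree of non-facially exposed faces, arXiv:2211.00834.

\end{thebibliography}

\end{document}
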